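\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Depth of Compact Random Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketches for polynomial kernels alternate up-projections, which multiply features, with linear down-projections. For tensors of order $r$, known sketches use exponentially many products in one round, or polynomially many in $\log_2 r$ rounds. We prove that with $L$ rounds, $\exp(\Theta(r^{1/L}))$ products are necessary and sufficient for constant mean squared error, up to polynomial factors. The lower bound covers every multilinear circuit. The circuit need not be a tree or a stack of layers, and its weights may be dependent, ill-conditioned or learned. The estimate may be biased. The proof replaces Gaussian inputs by anticommuting matrices with the same second and fourth moments, on which every wide product is exponentially rank deficient. For circuits that keep the tensor factors in order, we prove a bound of the same form at constant success probability, even for adaptive measurements and arbitrary estimators.
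\end{abstract}

\section{Introduction}

Random feature maps replace a kernel by an inner product of short vectors, so that linear learning algorithms can be used in its place~\cite{rr}. The polynomial kernel $\ip{\mathbf x}{\mathbf y}^r$ is the inner product of $\mathbf x^{\otimes r}$ and $\mathbf y^{\otimes r}$. It is usually approximated with a \emph{tensor sketch}, a random linear map that nearly preserves norms and is cheap to apply to $\mathbf x_1\otimes\cdots\otimes\mathbf x_r$~\cite{kk,pp}.

Hamid, Xiao, Gittens and DeCoste~\cite{craft} observed that such maps are close to rank deficient, and split the construction in two. Their CRAFTMaps project up to $D$ products of linear forms, and then linearly down to $E$ coordinates. For $n$ points and error $\varepsilon$, the output dimension $E=O(\varepsilon^{-2}\log n)$ does not depend on $r$. However, their analysis needs $D$ of order $4^r(\log n)^{2r+2}\varepsilon^{-2}$. Ahle et al.~\cite{ahle} later obtained a cost polynomial in $r$ and $\log n$ by repeating the two operations along a binary tree of depth $\log_2 r$.

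It is natural to ask whether this depth is needed. A single long product has heavy tails, so averaging a few independent products cannot work. But a down-projection can subtract as well as average, and a sketch can combine products that group the tensor factors in unrelated ways. The heavy tails of different products might then cancel.

We show that no such cancellation removes the need for depth. Suppose that a multilinear circuit outputs zero once its products with $t_1,t_2,\dots$ factors are deleted. We prove that the kurtosis $\kappa$ of its output satisfies
\begin{equation}\label{eq:main}
\sum_i (3/4)^{t_i}\ \ge\ 1/\kappa ,
\end{equation}
whatever the rest of the circuit does. It follows, for input dimension $d\ge r$, that a sketch with $L$ rounds and $o((4/3)^{r^{1/L}})$ products has essentially the mean squared error of the zero map. Conversely, $O(r^2 2^{r^{1/L}}\varepsilon^{-2})$ products give error $\varepsilon$. The least number of rounds that permits polynomial size is therefore $(1+o(1))\log r/\log\log r$. We also show that no constant number of rounds gives the $n$-point guarantee of~\cite{craft} for tensors at cost $\mathrm{poly}(r,\log n)$.

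The proof turns heavy tails into an exact rank deficiency. Exterior multiplication has the same second and fourth moments as a complex Gaussian, but every odd form in such operators squares to zero. Each odd factor thus halves the rank of a product, and ranks are subadditive regardless of the weights.

A sketch that may fail with constant probability can have large fourth moments, so it needs a second argument. We give one for \emph{ordered} circuits, which include all the constructions above. With too few products, such a circuit nearly annihilates a random rank-one tensor. As a result no estimator, even an adaptive one, can recover the norm of a tensor from its outputs.

Our theorems concern sketches of tensor products. They apply to the polynomial kernel alone when the $r$ copies of the input are randomized independently (Corollary~\ref{cor:poly}). Section~\ref{sec:concl} describes the cases that remain open.

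\section{Related Work}

Products of random linear forms were proposed as features in~\cite{kk}, and TensorSketch~\cite{pp} computes a related map by fast convolution. Complex weights reduce the variance of these maps from order $3^r/D$ to $2^r/D$~\cite{wof,skpk}. A nearly tight subspace embedding bound for product features of fixed order appears in~\cite{bm}. Polynomial dependence on $r$ has been obtained with binary trees~\cite{ahle,swyz} and tensor trains~\cite{rr20}, which use at least $\log_2 r$ rounds.

The published lower bounds that we know of concern one round. Those of~\cite{ahle,ma} treat particular distributions, and~\cite{ma} expresses their variance through partial traces. Meyer, Swartworth and Woodruff~\cite{msw} allow arbitrary adaptive rank-one measurements, provided that the measurements are well conditioned. Theorem~\ref{thm:adaptive} uses a variant of their planted instance. It allows any number of rounds and has no conditioning assumption.

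Our circuits are the set-multilinear circuits of Nisan and Wigderson~\cite{nw}. They obtained the exponent $r^{1/L}$ for exactly computing an iterated matrix product, by counting factors of odd degree after a random restriction. We borrow that parity idea. Later rank arguments~\cite{lst} and depth separations for tensor decompositions~\cite{css} also treat a specified or generic polynomial. A sketch may compute any polynomial it likes, so we need a rank bound that follows from accuracy alone.

Two analytic ingredients have precedents as well. Exterior multiplication is used to bound tensor rank in~\cite{lo}, and the analogy between fermionic and Gaussian moments is used for Khintchine inequalities in~\cite{hm}. The proof of Lemma~\ref{lem:pencil} compares a trace function with its Hessian, as is done for relative entropy in~\cite{gr}.

\section{The Depth of Compact Random Feature Maps}

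We first define the circuits and prove~\eqref{eq:main}. We then derive error bounds, treat constant success probability, and give matching constructions.

\subsection{Preliminaries}

An input $\mathbf x=(\mathbf x_1,\dots,\mathbf x_r)$ has $r\ge2$ \emph{slots}, each holding a vector of dimension $d$. It is a \emph{unit input} if all $\mathbf x_j$ are real unit vectors. The kernel to be approximated is $K(\mathbf x,\mathbf y)=\prod_j\ip{\mathbf x_j}{\mathbf y_j}$.

A \emph{form} on a nonempty set $B\subseteq[r]$ is a polynomial with complex coefficients that is linear in each slot of $B$ and does not involve the other slots. A \emph{multilinear map} $\mathbf G$ is a vector of forms on $[r]$. We write $\ip{\mathbf G}{\mathbf H}$ and $\norm{\mathbf G}$ for the Euclidean inner product and norm of the coefficients.

A \emph{multilinear circuit} of \emph{size} $D$ is a sequence of $D$ gates. Each gate is a product of two or more forms on pairwise disjoint sets. Each factor is a linear form in one slot, or a linear combination of earlier gates on a common set. The outputs are linear combinations of gates on $[r]$. Linear operations are free, and the number of outputs is unrestricted.

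Linear forms have \emph{round} $0$, and the round of a gate is one more than the largest round used in its factors. A circuit has $L$ rounds if all its gates have round at most $L$. It is \emph{ordered} if every gate is a form on an interval of $[r]$. For homogeneous kernels, the maps of~\cite{kk,pp,craft} are circuits with one round, evaluated with all slots equal.

We say that forms $p_1,p_2,\dots$ \emph{generate} $\mathbf G$ if each coordinate of $\mathbf G$ is a sum $\sum_i p_ih_i$. Here $h_i$ is any form on the slots not used by $p_i$, or a constant if there are none.

\begin{lemma}\label{lem:cut}
If replacing a set of gates by zero makes the output $\mathbf G$ vanish, then these gates generate $\mathbf G$. In a circuit with $L$ rounds, the gates with at least $\lceil r^{1/L}\rceil$ factors are such a set.
\end{lemma}
\noindent\textbf{Proof:} The change in each gate is a sum of multiples of the replaced gates. This follows by induction along the circuit, changing one factor of a product at a time. For the second claim, let $t=\lceil r^{1/L}\rceil$. After the replacement, a nonzero gate of round $\ell$ involves at most $(t-1)^\ell$ slots, and $(t-1)^L<r$. \hfill$\square$

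\medskip
Let $\mathbf z$ be an input with independent standard complex Gaussian entries. Within one slot,
\begin{equation}\label{eq:wick}
\E\,\bar z_az_b=\delta_{ab},\qquad
\E\,\bar z_az_b\bar z_cz_e=\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{bc}.
\end{equation}
Hence $\E\norm{\mathbf G(\mathbf z)}^2=\norm{\mathbf G}^2$. The \emph{kurtosis} of $\mathbf G\neq0$ is
\[
\kappa(\mathbf G)=\E\norm{\mathbf G(\mathbf z)}^4/\norm{\mathbf G}^4 .
\]

We will also evaluate forms on matrices. A \emph{substitution} assigns to each slot $j$ matrices $X_{j,1},\dots,X_{j,d}$ of a common shape, with domain $\mathcal H_j$. For a form $f$ on $B$ with coefficients $f_{\mathbf a}$, put
\[
M(f)=\sum_{\mathbf a}f_{\mathbf a}\bigotimes_{j\in B}X_{j,a_j}.
\]
Then $M(fg)=M(f)\otimes M(g)$ for forms on disjoint sets. For $\mathbf G=(G_s)_s$, define $W(\mathbf G)=\sum_sM(G_s)^*M(G_s)$, an operator on $\bigotimes_j\mathcal H_j$. We write $\tau$ for the trace divided by the dimension. The \emph{relative rank} of a matrix is its rank divided by the dimension of its domain.

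\subsection{Limitations of Wide Products}

Fix a set $U\subseteq[r]$, and consider the following random substitution. For $j\notin U$, the $X_{j,a}$ are independent standard complex Gaussian scalars. For $j\in U$, the space $\mathcal H_j$ is the exterior algebra of $\C^d$, with its orthonormal basis indexed by the sets $S\subseteq[d]$. On it we take $X_{j,a}=\sqrt2\,w_a$, where $w_a\xi=\mathbf e_a\wedge\xi$.

\begin{lemma}\label{lem:moments}
For all multilinear maps $\mathbf G,\mathbf H$ with equally many coordinates,
\[
\E\sum_s\tau\big(M(H_s)^*M(G_s)\big)=\ip{\mathbf G}{\mathbf H},\qquad
\E\,\tau\big(W(\mathbf H)^2\big)=\E\norm{\mathbf H(\mathbf z)}^4 .
\]
\end{lemma}
\noindent\textbf{Proof:} Expand both identities in the coefficients. Expectation and normalized trace factor over the slots. It therefore suffices to check that for $X_a=\sqrt2\,w_a$, the numbers $\tau(X_a^*X_b)$ and $\tau(X_a^*X_bX_c^*X_e)$ are given by~\eqref{eq:wick}.

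The operators $w_a^*w_a$ and $w_aw_a^*$ project onto the basis vectors with $a\notin S$ and $a\in S$, respectively. For $a\ne b$, the operator $w_a^*w_b$ has zero diagonal. This gives the second moments.

The operator $w_a^*w_bw_c^*w_e$ has zero diagonal unless $\{a,c\}=\{b,e\}$ as multisets. In the three remaining cases it is a coordinate projection:
\begin{center}
\begin{tabular}{lll}
indices & projects onto & $\tau(X_a^*X_bX_c^*X_e)$\\\hline
$a=b=c=e$ & $a\notin S$ & $2$\\
$a=b\ne c=e$ & $a\notin S,\ c\notin S$ & $1$\\
$a=e\ne b=c$ & $a\notin S,\ b\in S$ & $1$
\end{tabular}
\end{center}
These are the values in~\eqref{eq:wick}. \hfill$\square$

\begin{lemma}\label{lem:odd}
If $f$ is a form on $B$ and $|B\cap U|$ is odd, then $M(f)$ has relative rank at most $1/2$.
\end{lemma}
\noindent\textbf{Proof:} We have $w_aw_b=-w_bw_a$ for all $a,b$, including $a=b$. Exchanging two of the operators $\bigotimes_{j\in B}X_{j,a_j}$ thus produces the sign $(-1)^{|B\cap U|}=-1$. Hence $M(f)^2=0$, and the range of $M(f)$ lies in its kernel. \hfill$\square$

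\medskip
The two lemmas give our main inequality. We state it in a form that also bounds correlations.

\begin{theorem}\label{thm:main}
Suppose that $\mathbf G\ne0$ is generated by $p_1,p_2,\dots$, where $p_i$ is a product of $t_i$ forms on pairwise disjoint sets. Let $\nu=\sum_i(3/4)^{t_i}$. Then every multilinear map $\mathbf H\neq0$ with equally many coordinates satisfies
\[
|\ip{\mathbf G}{\mathbf H}|^4\le\nu\,\kappa(\mathbf H)\norm{\mathbf G}^4\norm{\mathbf H}^4 .
\]
In particular, $\kappa(\mathbf G)\ge1/\nu$.
\end{theorem}
\noindent\textbf{Proof:} Choose $U$ uniformly among all subsets of $[r]$, and include this choice in the expectations. Let $o_i$ be the number of factors of $p_i$ that have an odd number of slots in $U$. Relative rank is multiplicative under tensor products. By Lemma~\ref{lem:odd}, $M(p_i)$ therefore has relative rank at most $2^{-o_i}$. The factors of $p_i$ use disjoint nonempty sets, so their parities are independent fair bits. Thus $\E\,2^{-o_i}=(3/4)^{t_i}$.

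Let $\Pi$ be the orthogonal projection onto the range of $W(\mathbf G)$. A vector annihilated by every $M(p_i)\otimes I$ is annihilated by every $M(G_s)$. Consequently
\[
\E\,\tau(\Pi)\le\sum_i\E\,2^{-o_i}=\nu .
\]
Since $M(G_s)=M(G_s)\Pi$, Lemma~\ref{lem:moments} and two applications of the Cauchy--Schwarz inequality give
\begin{align*}
|\ip{\mathbf G}{\mathbf H}|^2
&=\Big|\E\sum_s\tau\big((M(H_s)\Pi)^*M(G_s)\big)\Big|^2\\
&\le\norm{\mathbf G}^2\,\E\,\tau\big(\Pi\,W(\mathbf H)\big)\\
&\le\norm{\mathbf G}^2\,\big(\E\,\tau(\Pi)\big)^{1/2}\big(\E\norm{\mathbf H(\mathbf z)}^4\big)^{1/2}.
\end{align*}
Squaring proves the first claim, and $\mathbf H=\mathbf G$ gives the second. \hfill$\square$

\medskip
The substitution does not depend on how many slots a factor has or where they lie. This is why a single test handles all products at once.

\subsection{Error Bounds for Multilinear Circuits}

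We now pass to real inputs. In this subsection $\mathbf u$ is a unit input with independent, uniformly distributed slots.

\begin{lemma}\label{lem:real}
Let $d\ge r$, and let $\mathbf G$ and $\nu$ be as in Theorem~\ref{thm:main}. Then
\[
\big(\E\norm{\mathbf G(\mathbf u)}^2\big)^2\le e^2\nu\,\E\norm{\mathbf G(\mathbf u)}^4 .
\]
If $\mathbf G$ has a circuit of size $D$ with $L$ rounds, this holds with $\nu=D(3/4)^{r^{1/L}}$.
\end{lemma}
\noindent\textbf{Proof:} Let $\mathbf g$ be a standard real Gaussian input. A homogeneous polynomial $P=\sum_\alpha P_\alpha x^\alpha$ satisfies
\[
\E|P(\mathbf g)|^2\ge\sum_\alpha\alpha!\,|P_\alpha|^2=\E|P(\mathbf z)|^2,
\]
because the middle expression is the squared norm of the top-degree part of its Hermite expansion. Summing over $P=G_sG_{s'}$ gives $\E\norm{\mathbf G(\mathbf g)}^4\ge\E\norm{\mathbf G(\mathbf z)}^4\ge\norm{\mathbf G}^4/\nu$.

Separating lengths from directions gives $\E\norm{\mathbf G(\mathbf g)}^4=(d(d+2))^r\,\E\norm{\mathbf G(\mathbf u)}^4$ and $\norm{\mathbf G}^2=d^r\,\E\norm{\mathbf G(\mathbf u)}^2$. Now use $(1+2/d)^r\le e^2$. The last claim follows from Lemma~\ref{lem:cut}. \hfill$\square$

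\medskip
In the next results, both the wiring and the weights of the circuit may be random, with any joint distribution.

\begin{theorem}\label{thm:mse}
Let $d\ge r$, and let $\mathbf G$ be computed by a random multilinear circuit with $L$ rounds and size at most $D$. Put $\eta=e^2D(3/4)^{r^{1/L}}$. Then some unit input $\mathbf x$ satisfies
\[
\E\big|\ip{\mathbf G(\mathbf x)}{\mathbf G(\mathbf x)}-K(\mathbf x,\mathbf x)\big|^2\ge1-\eta .
\]
If the estimate is unbiased, $1-\eta$ can be replaced by $1/\eta-1$.
\end{theorem}
\noindent\textbf{Proof:} Let $Y=\norm{\mathbf G(\mathbf u)}^2$ with $\mathbf u$ independent of $\mathbf G$, and let $y=\E Y$. We may assume $\E Y^2<\infty$. Apply Lemma~\ref{lem:real} to each realization of $\mathbf G$, and then Jensen's inequality, to get $\E Y^2\ge y^2/\eta$. Hence
\[
\E(Y-1)^2\ge y^2/\eta-2y+1\ge1-\eta .
\]
In the unbiased case $y=1$. These bounds hold on average over $\mathbf u$, and so for some unit input. \hfill$\square$

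\medskip
Call a random map \emph{slot-symmetric} if its distribution is unchanged by a signed permutation of the coordinates of any one slot. This holds whenever the slots are first multiplied by independent Gaussian, Rademacher or fully random CountSketch matrices, independent of the rest of the circuit.

\begin{corollary}\label{cor:poly}
If $\mathbf G$ is slot-symmetric, then Theorem~\ref{thm:mse} holds at an input $(\mathbf v,\dots,\mathbf v)$. It therefore bounds the error for the polynomial kernel itself.
\end{corollary}
\noindent\textbf{Proof:} Choose a real unit vector $\mathbf v$ with $\sum_av_a^4=3/(d+2)$, which is possible since this number lies in $[1/d,1]$. A uniformly random signed permutation $\mathbf v'$ of $\mathbf v$ has
\[
\E v_a'^2=\frac1d,\qquad \E v_a'^4=\frac3{d(d+2)},\qquad \E v_a'^2v_b'^2=\frac1{d(d+2)}\quad(a\ne b).
\]
Its moments of order at most four thus agree with those of a uniform unit vector. By slot symmetry, $\norm{\mathbf G(\mathbf v,\dots,\mathbf v)}^2$ has the same first two moments as $Y$. \hfill$\square$

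\medskip
The guarantee in~\cite{craft} concerns $n$ points and says nothing about moments. We treat it next.

\begin{theorem}\label{thm:jl}
Let $\mathbf G$ be computed by a random multilinear circuit with $L$ rounds and size at most $D$. Suppose that for any $n$ unit inputs, with probability at least $1/2$, all of them satisfy $1/2\le\norm{\mathbf G(\mathbf x)}^2\le3/2$. If $k=\min\{r,d,\lfloor\log_{30}(n/4)\rfloor\}$ is at least $2$, then
\[
D\ge\tfrac1{240}\,(4/3)^{k^{1/L}} .
\]
\end{theorem}
\noindent\textbf{Proof:} Fix all but $k$ slots at unit vectors. Constant factors, and gates left with one nonconstant factor, can be absorbed into the linear combinations. This increases neither the size nor the number of rounds, so we may assume $r=k$.

Apply the hypothesis to $n$ independent copies of $\mathbf u$. Some realization of $\mathbf G$ then fails on $\mathbf u$ with a probability $\delta$ such that $(1-\delta)^n\ge1/2$. In particular $\delta\le1/n\le30^{-k}/4$. Fix this realization and let $Y=\norm{\mathbf G(\mathbf u)}^2$.

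Nelson's theorem~\cite{nelson} states that the Gaussian noise operator with correlation $\sqrt{3/7}$ is a contraction from $L^4$ to $L^8$. It applies to vector-valued functions because the operator is positive. The operator multiplies $\mathbf G$ by $(3/7)^{k/2}$, so
\[
\E\norm{\mathbf G(\mathbf g)}^8\le(7/3)^{4k}\big(\E\norm{\mathbf G(\mathbf g)}^4\big)^2 .
\]
Dividing out the independent lengths of the slots can only decrease this ratio of moments. As $(7/3)^4<30$, we get $\E Y^4\le30^k(\E Y^2)^2$. Hence
\[
\E Y^2\le\tfrac94+(\delta\,\E Y^4)^{1/2}\le\tfrac94+\tfrac12\E Y^2 .
\]
Thus $\E Y^2\le9/2$, while $\E Y\ge(1-\delta)/2\ge3/8$. Lemma~\ref{lem:real} gives $32e^2D(3/4)^{k^{1/L}}\ge1$, and $32e^2<240$. \hfill$\square$

\medskip
Taking $d=r$ and $n=4\cdot30^r$ shows that size $\mathrm{poly}(r,\log n)$ requires at least $(1-o(1))\log r/\log\log r$ rounds.

\subsection{Error Bounds for Ordered Circuits}

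For constant success probability we replace the fourth moment by the first. In this subsection we restrict each slot to its first two coordinates. We let $\mathbf q$ be an input whose slots are independent uniform unit vectors in $\C^2$, and write $\norm\cdot_1$ for the trace norm.

\begin{lemma}\label{lem:pencil}
Let $A,B$ be matrices of the same shape, and let $q=(q_1,q_2)$ be a uniform unit vector in $\C^2$. Then
\[
\E\norm{q_1A+q_2B}_1\le\frac{17}{18}\cdot\frac1{\sqrt2}\norm{\begin{bmatrix}A\\B\end{bmatrix}}_1+\frac1{18}\cdot\frac12\norm{\begin{bmatrix}A&B\end{bmatrix}}_1 .
\]
\end{lemma}
\noindent\textbf{Proof:} After discarding the common kernel of $A$ and $B$, we may assume that $C=(A^*A+B^*B)/2$ is invertible. Expand in the Pauli matrices $\sigma_k$:
\[
\Gamma=[A\ B]^*[A\ B]=I\otimes C+\sum_{k=1}^3\sigma_k\otimes C_k .
\]
Then $(q_1A+q_2B)^*(q_1A+q_2B)=C+\sum_k\omega_kC_k$, where $\omega_k=q^*\sigma_kq$. The vector $\omega$ is uniform on the unit sphere of $\R^3$. The claim is $N_0\le\frac{17}{18}N_1+\frac1{18}N_2$, where
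\[
N_0=\E\tr\Big(C+\sum_k\omega_kC_k\Big)^{1/2},\qquad N_1=\tr C^{1/2},\qquad N_2=\tfrac12\tr\Gamma^{1/2}.
\]

For positive definite $P$ and Hermitian $X$, let
\[
Q_P(X)=-\frac{d^2}{ds^2}\tr(P+sX)^{1/2}\Big|_{s=0}
=\frac1{2\pi}\int_0^\infty\tr\big[((P+\lambda)^{-1}X)^2\big]\frac{d\lambda}{\sqrt\lambda}.
\]
This quadratic form in $X$ is decreasing in $P$ and homogeneous of degree $-3/2$ in $P$. If $P+X\succeq0$, Taylor's formula gives
\[
\tr P^{1/2}+\tfrac12\tr(P^{-1/2}X)-\tr(P+X)^{1/2}=\int_0^1(1-s)\,Q_{P+sX}(X)\,ds .
\]
Since $P+sX\succeq(1-s)P$, the integral is at most $2Q_P(X)$. If also $X\preceq P$, then $P+sX\preceq(1+s)P$, and the integral is at least $(6-4\sqrt2)Q_P(X)\ge Q_P(X)/3$.

Put $\Sigma=\sum_kQ_C(C_k)$. Apply the upper bound to $P=I\otimes C$ and $X=\sum_k\sigma_k\otimes C_k$. The linear term vanishes and $Q_P(X)=2\Sigma$, so $N_1-N_2\le2\Sigma$.

Apply the lower bound to $P=C$ and $X=\sum_k\omega_kC_k$. Here $X\preceq C$, as one sees by replacing $\omega$ with $-\omega$. The linear term has mean zero and $\E\,Q_C(X)=\Sigma/3$. Hence $N_1-N_0\ge\Sigma/9\ge(N_1-N_2)/18$. \hfill$\square$

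\medskip
Given a set of \emph{marked} slots, we use the following substitution, independently across slots. An unmarked slot receives the scalars $\mathbf q_j$. A marked slot receives the columns $\mathbf e_a/\sqrt2$ with probability $17/18$, and the rows $\mathbf e_a^{\mathrm T}$ otherwise, for $a=1,2$.

\begin{corollary}\label{cor:first}
For any independent random choice of marked slots, let $\mu$ be the expected relative rank of $W(\mathbf G)$. Then $(\E\norm{\mathbf G(\mathbf q)})^2\le\mu\,\E\norm{\mathbf G(\mathbf q)}^2$.
\end{corollary}
\noindent\textbf{Proof:} The quantity $\tau(W(\mathbf G)^{1/2})$ is the trace norm of the stacked matrices $M(G_s)$, divided by the dimension of the domain. With no marked slots it equals $\norm{\mathbf G(\mathbf q)}$. By Lemma~\ref{lem:pencil}, applied conditionally on the other slots, marking a further slot cannot decrease its expectation.

All three kinds of slot satisfy $\E\,\tau(X_a^*X_b)=\delta_{ab}/2$, so $\E\,\tau(W(\mathbf G))=\E\norm{\mathbf G(\mathbf q)}^2$. The claim follows from the Cauchy--Schwarz inequality on the range of $W(\mathbf G)$. \hfill$\square$

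\begin{theorem}\label{thm:ordered}
Let $\mathbf G$ have an ordered circuit of size $D$ with $L$ rounds, and let $m=\lfloor r^{1/L}/5\rfloor$. Then
\[
\big(\E\norm{\mathbf G(\mathbf q)}\big)^2\le2De^{-m/72}\;\E\norm{\mathbf G(\mathbf q)}^2 .
\]
\end{theorem}
\noindent\textbf{Proof:} We may assume $\beta=De^{-m/72}\le1/2$. We define random markings of intervals of length $n_\ell$, where $n_0=2$ and $n_\ell=m(2n_{\ell-1}+1)$. At level $0$ nothing is marked.

An interval $J$ of level $\ell\ge1$ consists of $m$ consecutive groups $(J',j,J'')$. Here $J'$ and $J''$ are intervals of level $\ell-1$, and $j$ is the slot between them. Each group independently chooses one of two equally likely options. It either marks $J'$ and $J''$ recursively and leaves $j$ unmarked, or it marks only $j$. Since $n_L\le2(5m/2)^L\le r$, we can place one interval of level $L$ in $[r]$ and leave the other slots unmarked.

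We claim that a recursively marked interval $J$ of level $\ell$ has a subspace $\mathcal K_J\subseteq\bigotimes_{i\in J}\mathcal H_i$ with three properties:
\begin{enumerate}
\item It depends only on the circuit and the substitution inside $J$.
\item Its expected relative codimension is at most $\beta$.
\item If a gate $p$ has round at most $\ell$ and involves all of $J$, then $M(p)$ annihilates $\mathcal K_J$ tensored with the spaces of its other slots.
\end{enumerate}
At level $0$ there are no such gates, and we take the whole space.

For $\ell\ge1$, fix such a gate $p$ and a group $(J',j,J'')$. We choose a subspace of the space of this group that is annihilated by $M(p)$ in the same sense. There are two cases, determined by $p$ alone.

Suppose that one factor of $p$ involves all of $J'$ or all of $J''$, say $J'$. As $|J'|\ge2$, this factor is a linear combination of gates of round at most $\ell-1$ that involve all of $J'$. If the group chooses the recursive option, take $\mathcal K_{J'}$ tensored with the rest of the group. Otherwise take $\{0\}$. The expected relative codimension is at most $(1+\beta)/2\le3/4$.

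In the other case, the factor containing $j$ lies inside the group, since its slots form an interval. With probability $1/36$, only $j$ is marked and it receives rows. The space of the group is then $\C^2$ and the factor evaluates to a $1\times2$ matrix, whose kernel we take. Otherwise take $\{0\}$. The expected relative codimension is at most $1-1/72$.

Tensor each chosen subspace with the spaces of the other groups. Then $M(p)$ annihilates the sum of the $m$ resulting subspaces. The relative codimension of this sum is the product of the $m$ relative codimensions. By independence of the groups, its expectation is at most $e^{-m/72}$. Intersecting over the at most $D$ gates $p$ defines $\mathcal K_J$ and proves the claim.

At level $L$ the claim covers every gate used in the output. Thus $\mu\le\beta$ in Corollary~\ref{cor:first}. \hfill$\square$

\medskip
For an unbiased sketch, $\norm{\mathbf G(\mathbf q)}^2$ has mean one. Theorem~\ref{thm:ordered} shows that it is nevertheless close to zero with high probability when $D=o(e^{m/72})$. In this sense, every small and shallow ordered sketch has a rank deficiency of the kind observed in~\cite{craft}.

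\subsection{Efficient Generation using Up/Down Projections}

Matching upper bounds come from the tree of~\cite{ahle}, with wider nodes and the complex weights of~\cite{wof}. Let $t=\lceil r^{1/L}\rceil$. Fix an ordered tree with leaves $1,\dots,r$ and height at most $L$, whose internal nodes have between $2$ and $t$ children.

\begin{algorithm}[h]
\caption{\textsc{-- Up/Down Projections in $L$ Rounds}}\label{alg:tree}
\textbf{Input:} Slots $\mathbf x_1,\dots,\mathbf x_r$, width $D_0$, output dimension $E$\\
\textbf{Output:} $\mathbf G(\mathbf x)\in\C^E$
\begin{algorithmic}[1]
\State Give leaf $j$ the value $\mathbf x_j$.
\For{each internal node, from the leaves upward}
\State Multiply each child's value by a fresh standard complex Gaussian matrix with $D_0$ rows.
\State Give the node the entrywise product of the results, divided by $\sqrt{D_0}$.
\EndFor
\State Multiply the root's value by a fresh standard complex Gaussian matrix with $E$ rows, and divide by $\sqrt E$.
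\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1$, $D_0=\lceil4r2^t\varepsilon^{-2}\rceil$ and $E=\lceil4\varepsilon^{-2}\rceil$. Algorithm~\ref{alg:tree} is a slot-symmetric ordered circuit with $L$ rounds and size at most $rD_0$. Its linear extension $\mathbf S$ satisfies, for all unit tensors $T$ and $T'$,
\[
\E\ip{\mathbf ST}{\mathbf ST'}=\ip T{T'},\qquad\operatorname{Var}\big(\operatorname{Re}\ip{\mathbf ST}{\mathbf ST'}\big)\le\varepsilon^2 .
\]
\end{theorem}
\noindent\textbf{Proof:} The tree has fewer than $r$ internal nodes, which we apply to $T$ one at a time. A node contracts the current tensor $T_0$ with $D_0$ independent products of at most $t$ Gaussian vectors. The squared norm of one contraction has mean $\norm{T_0}^2$. By~\eqref{eq:wick}, its second moment is a sum of at most $2^t$ terms $\tr\rho^2$, where each $\rho$ is a partial trace of $T_0T_0^*$. It is therefore at most $2^t\norm{T_0}^4$.

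Each node thus preserves the expected squared norm, and multiplies the expected fourth power of the norm by at most $1+2^t/D_0$. The last step contributes $1+1/E$. Hence $\operatorname{Var}\norm{\mathbf ST}^2\le e^{\varepsilon^2/2}-1\le\varepsilon^2$. Polarization gives the claims for inner products. \hfill$\square$

\medskip
Real features are obtained by concatenating real and imaginary parts. For $L=\lceil\log r/\log\log r\rceil$ we have $t\le1+\log r$, so the size is polynomial. By Theorem~\ref{thm:mse}, this number of rounds is optimal up to a factor $1+o(1)$.

\section{Learning and Estimation Using Shallow Maps}

Feature maps are usually followed by least squares regression, as in~\cite{craft}. Theorem~\ref{thm:main} is deterministic, so it limits this procedure even when the features are trained on the target.

\begin{corollary}\label{cor:learn}
Let the slots of $\mathbf x$ be independent with $\E\,\mathbf x_j\mathbf x_j^{\mathrm T}=I$, and let $h\neq0$ be a form on $[r]$. Every predictor $g$ computed by a multilinear circuit of size $D$ with $L$ rounds satisfies
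\[
\E|h(\mathbf x)-g(\mathbf x)|^2\ge\Big(1-\sqrt{\kappa(h)\,D\,(3/4)^{r^{1/L}}}\Big)\,\E|h(\mathbf x)|^2 .
\]
\end{corollary}
\noindent\textbf{Proof:} The monomials are orthonormal under the distribution of $\mathbf x$. By Lemma~\ref{lem:cut} and Theorem~\ref{thm:main}, the square root bounds the squared cosine of the angle between $g$ and $h$. \hfill$\square$

\medskip
Thus no target of polynomial kurtosis can be fitted by polynomially many features in a constant number of rounds.

We finally allow the circuit to adapt to a tensor $T\in(\R^d)^{\otimes r}$ while it is being measured. An \emph{adaptive algorithm} adds gates one at a time to an ordered circuit with $L$ rounds. Whenever it adds a gate on $[r]$, it learns the value on $T$ of that gate's linear extension. It may use randomness and unlimited computation.

\begin{theorem}\label{thm:adaptive}
Let $d\ge2$. Suppose that an adaptive algorithm uses at most $D$ gates and, for every $T$, returns $\norm T$ within a factor of $2$ with probability at least $3/4$. Then $D\ge c\exp(r^{1/L}/720)$ for a universal constant $c>0$.
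\end{theorem}
\noindent\textbf{Proof:} We may assume that $d=2$ and that $r$ is large. Let $N=2^r$. Let $T_0$ have independent standard real Gaussian entries, and set
\[
T_1=T_0+\Delta,\qquad\Delta=24\sqrt N\,\operatorname{Re}(\mathbf q_1\otimes\cdots\otimes\mathbf q_r).
\]
The real part has squared norm $(1+\operatorname{Re}\prod_j\mathbf q_j^{\mathrm T}\mathbf q_j)/2$, and $\E|\mathbf q_j^{\mathrm T}\mathbf q_j|^2=2/3$. With probability $1-o(1)$ we therefore have $\norm{T_0}\le2\sqrt N$ and $\norm{T_1}\ge10\sqrt N$. The event $\mathcal A$ that the answer is at most $4\sqrt N$ must then satisfy
\begin{equation}\label{eq:gap}
\Pr\nolimits_{T_0}(\mathcal A)-\Pr\nolimits_{T_1}(\mathcal A)\ge\tfrac12-o(1).
\end{equation}

Treat each measurement as two real ones. Let $P$ be the orthogonal projection onto their span in the run on $T_0$. It has rank at most $2D$ and is independent of $\mathbf q$.

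An orthonormal basis of this span defines a multilinear map $\mathbf G$ with $\E_{\mathbf q}\norm{\mathbf G(\mathbf q)}^2\le2D/N$. This map has an ordered circuit of size $2D$ with $L$ rounds, made of the algorithm's circuit and its complex conjugate. Theorem~\ref{thm:ordered} gives
\[
\E\norm{P\Delta}\le24\sqrt N\,\E\norm{\mathbf G(\mathbf q)}\le68De^{-m/144}.
\]

Now fix $\Delta$ and the algorithm's coins. Orthonormalize its successive real measurements to $v_1,v_2,\dots$, omitting redundant ones. Given the past, the response to $v_i$ is Gaussian with variance one. Its mean is $0$ on $T_0$ and $\ip{v_i}\Delta$ on $T_1$.

Stop the algorithm just before a measurement that would make $\sum_i\ip{v_i}\Delta^2$ exceed $1/100$. By the chain rule, the two stopped transcripts have relative entropy at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. The run on $T_0$ is stopped only if $\norm{P\Delta}>1/10$. Averaging over $\Delta$ and the coins, and using Markov's inequality, we obtain
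\[
\Pr\nolimits_{T_0}(\mathcal A)-\Pr\nolimits_{T_1}(\mathcal A)\le\tfrac1{20}+680De^{-m/144}.
\]
Compare this with~\eqref{eq:gap}, and use $m\ge r^{1/L}/5-1$. \hfill$\square$

\medskip
By Theorem~\ref{thm:upper} and Chebyshev's inequality, $O(r^22^{r^{1/L}})$ gates suffice for this task without adaptivity.

\section{Conclusions and Future Work}\label{sec:concl}

We have shown that tensor sketches built from $L$ rounds of up- and down-projections need $\exp(\Theta(r^{1/L}))$ products, up to polynomial factors. The exponential cost of a single round, and the growing depth of later sketches, are thus unavoidable for multilinear circuits.

Two gaps remain within this model. For mean squared error, the base of the exponential lies between $4/3$ and $2$. For constant success probability, we have proved the bound only for ordered circuits.

We have also not bounded arbitrary arithmetic circuits in a single vector $\mathbf x$ that need to be accurate only on $\mathbf x^{\otimes r}$. The exponent cannot be the same there. Over $\C$, a polynomial of degree $r$ with $\mathrm{poly}(r)$ variables and circuit size is a sum of products of affine forms, of total size $\exp(\sqrt r\,\mathrm{polylog}\,r)$~\cite{gkks}. This applies to Algorithm~\ref{alg:tree} with $t=2$, as a function of its first linear forms. Whether some constant number of such unrestricted rounds gives unbiased features of bounded variance and polynomial size is left open.

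\end{document}
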